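# Small Label Perturbations Can Steer Gradient Descent on Smooth Overparametrized Networks to Almost Any Interpolant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) on a wide single hidden layer network ends near the minimum norm solution of the linearized network. We ask where else it can end if the labels may deviate from their true values by at most $\epsilon$ during training. For real analytic activations, we show that GD can be steered exactly between any two points of a connected region with training error below $\epsilon$, apart from an exceptional set of codimension at least two. This holds for every width, every step size, every $\epsilon>0$ and almost every dataset with more points than dimensions, unless the activation is a polynomial of degree at most two. As an application, GD on a wide network can be made to approximate any continuous function that fits the data, while its tangent kernel stays frozen. We also find the worst-case rate at which such perturbations move the weights off the minimum norm solution.

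## 1 Introduction

An overparametrized network can fit its training data in many ways, and the optimizer decides which is used. At large width this choice is well understood: the network stays close to its linearization, and GD reproduces kernel regression (Jacot et al., 2018; Du et al., 2019; Chizat et al., 2019). Satpathi and Srikant (2021) located the limiting weights. Their Lyapunov function $V_\perp$ measures motion orthogonal to the gradients at initialization. They show that it stays small, so that GD ends near the minimum norm solution of the linearized problem.

Their bound integrates the residual over time, so it relies on the labels being fixed. The linearized model has no such need. However its labels vary, it returns to the same solution once the true labels are restored. We ask how much of this survives in the network when the labels vary only slightly.

For the usual smooth activations, including arbitrarily sharp softplus approximations of ReLU, essentially none of it survives. The $n$ labels control all $m(d+1)$ weights, however large the width $m$ is.

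### 1.1 Related work

- **Lie brackets and implicit bias:** Li, Wang, Lee and Arora (2022) use time-dependent losses and Lie brackets to study when gradient flow is a mirror flow. Marcotte et al. (2023) count conservation laws through the Lie algebra of gradient fields, with the dataset allowed to vary. We adopt this viewpoint, but fix a finite set of inputs and determine the reachable set globally. Drift caused by brackets is also classical in the pseudoinverse control of robots (Shamir and Yomdin, 1988).

- **Label noise:** Independent label noise drives SGD towards flat interpolants (Blanc et al., 2020; Li, Wang and Arora, 2022). Gatmiry et al. (2024) identify the limit for certain networks with fixed output weights. These results concern one type of perturbation, while we describe what all small perturbations can achieve.

- **Manipulating training:** Liu et al. (2021) guide a learner by synthesizing labels, and Shumailov et al. (2021) attack SGD by reordering data. Kerr Winter and Janssen (2026) observe memory effects under cyclic perturbations of the weights. We know of no exact reachability theorem for networks in this literature.

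- **Ensemble control:** A few generic or specially designed vector fields can steer any finite number of points simultaneously (Agrachev and Sarychev, 2020; Cuchiero et al., 2020). Here the points are neurons, and the fields are dictated by the activation and the data, so those genericity results do not apply. Our proof uses the graded algebra of leading terms, a tool going back to Cartan (see Guillemin and Sternberg, 1964).

## 2 Problem Statement and Contribution

Let $d\ge2$ and $D=d+1$, and let $S$ be the sphere of radius $\sqrt d$ in $\mathbb R^d$. For $x\in S$, the unit vector $\tilde x=(x,1)/\sqrt D$ absorbs the bias. The network is
$$f(x,w)=\frac1{\sqrt m}\sum_{k=1}^m a_k\,\sigma(w_k^\top\tilde x),$$
with fixed signs $a_k$. The inputs are $x_1,\dots,x_n\in S$, with labels $Y=(y_1,\dots,y_n)^\top$. Write $f_i(w)=f(x_i,w)$, $f=(f_1,\dots,f_n)^\top$ and $\nabla f=[\nabla f_1\cdots\nabla f_n]$. We call $w$ an *interpolant* if $f(w)=Y$.

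An *$\epsilon$-schedule* is a piecewise continuous function $Y(t)$ with $\|Y(t)-Y\|_\infty\le\epsilon$. Continuous-time GD on the squared loss becomes
$$\dot w=-\nabla f\,(f-Y(t)).\tag{1}$$
A schedule *steers* $w$ to $w'$ if the solution from $w$ reaches $w'$ in finite time. If $w'$ is an interpolant and the true labels are then restored, GD stays at $w'$ forever.

Our contributions are the following.

- We determine where GD can be steered, in continuous time (Section 3.1) and in discrete time (Section 4).
- We show that the worst-case growth of $\sqrt{V_\perp}$ has order $\epsilon^2t/\sqrt m$ (Section 3.2).
- We show that, once labels may vary, a frozen tangent kernel places no restriction on the learned function (Section 5).

All proofs are in the appendices.

### 2.1 Notation

Let $\mathcal T_\epsilon=\{w:\|f(w)-Y\|_\infty<\epsilon\}$ and $H_w=\nabla f^\top\nabla f$. The subscript $0$ denotes evaluation at $w(0)$. The minimum norm solution of the linearized problem and the Lyapunov function are
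$$w_L^*=w(0)+\nabla f_0H_0^{-1}(Y-f_0),\qquad V_\perp=\|P_0^\perp(w-w_L^*)\|^2,$$
where $P_0$ projects onto the columns of $\nabla f_0$ and $P_0^\perp=I-P_0$.

*Random initialization* means independent $w_k(0)\sim\mathcal N(0,\kappa^2I)$ and independent uniform signs $a_k$. The tangent kernel is
$$K(x,x')=\tilde x^\top\tilde x'\;\mathbb E\big[\sigma'(w_1(0)^\top\tilde x)\,\sigma'(w_1(0)^\top\tilde x')\big],$$
and $H=(K(x_i,x_j))_{ij}$.

The bracket of two vector fields is $[V,W]=(\partial W)V-(\partial V)W$, where $\partial$ denotes the Jacobian. Let $\mathfrak G$ be the Lie algebra generated by $\nabla f_1,\dots,\nabla f_n$. The *exceptional set* $Z$ consists of the points where the values of $\mathfrak G$ do not span $\mathbb R^{mD}$. For example, it contains every network with two identical neurons.

### 2.2 Assumptions

- The activation $\sigma$ is real analytic on $\mathbb R$ and is not a polynomial of degree at most two.
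- The inputs are distinct, and $\tilde x_1,\dots,\tilde x_n$ span $\mathbb R^D$.

Put $g=\sigma'$. We say that $\sigma$ has an *exponential tail* if there are sequences $b_\ell$ and $s_\ell\ne0$, with $g(b_\ell)\neq0$, such that
$$s_\ell^{\,j}\,g^{(j)}(b_\ell)/g(b_\ell)\to1\quad\text{for every }j\ge1.$$
Softplus at any temperature, sigmoid, tanh and SiLU qualify, with $b_\ell=-\ell$ and constant $s_\ell$. So does GELU, with $b_\ell=-\ell$ and $s_\ell=1/\ell$. The next lemma is the main technical result.

**Lemma 1.** *There is a countable set $E_\sigma\subset(-1,1)$, equal to $\{0\}$ if $\sigma$ has an exponential tail, with the following property. Join $i\ne j$ by an edge when $\tilde x_i^\top\tilde x_j\notin E_\sigma$, and suppose that this graph is connected. Then for every width and all signs $a_k$:*

1. *$Z$ is closed and is a countable union of submanifolds of codimension at least two.*
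2. *In the manifold of interpolants with $H_w\succ0$, the complement of $Z$ is open, dense and of full measure.*

From now on we also assume that the graph is connected. All assumptions on the inputs hold almost surely if $n>d$ and the inputs are drawn independently from a density on $S$.

Conditions of this kind are needed. Weight components orthogonal to all inputs never move, and orthogonal inputs give commuting gradient fields. For quadratic $\sigma$, the fields are affine and agree on neurons of equal sign, so the reachable set has dimension at most $2D(D+1)$ at every width. Exact ReLU must also be excluded from Theorem 2 below, because away from its kinks the network is locally affine in $w$.

For Theorems 4 and 6 we additionally assume

**(B)** $|\sigma'|$, $|\sigma''|$ and $|\sigma'''|$ are bounded by a constant $\Lambda$.

All five activations listed above satisfy (B).

## 3 Continuous-Time Gradient Descent Algorithm

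### 3.1 The reachable set

**Theorem 2.** *Let $m\ge1$ and $\epsilon>0$, and let $\mathcal U$ be a connected open subset of $\mathcal T_\epsilon$. For any $w,w'\in\mathcal U\setminus Z$, some $\epsilon$-schedule steers $w$ to $w'$ without leaving $\mathcal U$.*

**Proof Idea:** Inside $\mathcal T_\epsilon$, a label can be placed on either side of the current output. GD can therefore follow each $\nabla f_i$ forwards or backwards. By Lemma 1, the brackets of these fields give every direction outside $Z$, and $Z$ is too thin to block the way.

The proof also shows that control of the data order is enough. Suppose that each input is stored twice, with labels $y_i\pm\epsilon$, and that the flow is run on one stored example at a time. Then $w'$ can be reached just by choosing which example to use and for how long.

At large width, even distant interpolants lie in the same component of $\mathcal T_\epsilon$. This is a form of approximate mode connectivity (compare Shevchenko and Mondelli, 2020).

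**Corollary 3.** *Suppose $|\sigma'|\le\Lambda$. The following holds for almost every $w(0)$ from which unperturbed GD converges to an interpolant $w^*$. If $w'\notin Z$ is any interpolant and*
$$\epsilon>\frac{(n+1)\Lambda}{\sqrt m}\max_k\|w_k'-w_k^*\|,$$
*then some $\epsilon$-schedule steers $w(0)$ to $w'$.*

Thus label perturbations of size $O(n/\sqrt m)$ can replace all the hidden features of the network.

### 3.2 Growth of $V_\perp$

Number the inputs so that $\tilde x_1^\top\tilde x_2\ne0$. Consider the periodic $\epsilon$-schedule
$$Y(t)=Y+Hz(t)+\dot z(t),\qquad z(t)=\frac{\epsilon}{1+\|H\|}(e_1\cos t+e_2\sin t).\tag{2}$$
It depends on neither the width nor the initial weights.

**Theorem 4.** *Assume (B). There are $C,c_1,c_2,m_0>0$, depending only on $\sigma$, the data, $\kappa$ and $\delta$, such that for $m\ge m_0$ the following holds with probability at least $1-\delta$ over random initialization. For all $\epsilon\le1$ and $t$ with $\epsilon^2t\le c_1m$,*
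$$\sqrt{V_\perp(t)}\le\frac{C(1+\epsilon^2t)}{\sqrt m}\quad\text{for every $\epsilon$-schedule,}$$
$$\sqrt{V_\perp(t)}\ge\frac{c_2\epsilon^2t-C}{\sqrt m}\quad\text{for the schedule (2).}$$

So $V_\perp$ can first become of order one at time $\Theta(\sqrt m/\epsilon^2)$. It can first become of order $m$, which is a constant root mean square displacement per neuron, at time $\Theta(m/\epsilon^2)$. The case $\epsilon=0$ is the known rate for smooth models (Chizat et al., 2019).

**Proof Idea:** Integration by parts removes the term linear in the residual. What remains is the signed area swept out by $z(t)$, multiplied by $[\nabla f_1,\nabla f_2]$.

## 4 Discrete-Time Gradient Descent Algorithm

Now let $Y(t)$ be a sequence, and update the weights by
$$w(t+1)=w(t)-\eta\,\nabla f\,(f-Y(t)).\tag{3}$$

**Theorem 5.** *Theorem 2 holds for (3) with any fixed $\eta>0$: the target is hit exactly after finitely many steps. Corollary 3 holds for (3) whenever $\eta<1/(n\Lambda^2)$.*

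**Proof Idea:** Labels close to the current outputs produce short steps, whatever $\eta$ is. The iterates can therefore follow the continuous path, and a degree argument removes the final error.

## 5 Generalization

Generalization proofs in this regime start by showing that each neuron moves by $O(m^{-1/2})$. The next result shows that this property, even together with zero training error, does not constrain the predictor.

**Theorem 6.** *Assume (B). Let $h:S\to\mathbb R$ be continuous with $h(x_i)=y_i$, and let $\gamma,\delta>0$. There are $C$ and $m_0$ such that for $m\ge m_0$ the following holds with probability at least $1-\delta$ over random initialization. For every $\epsilon>0$, some $\epsilon$-schedule steers (1) from $w(0)$ to an interpolant $w'$ with*
$$\sup_{x\in S}|f(x,w')-h(x)|\le\gamma,\qquad \sup_t\max_k\|w_k(t)-w_k(0)\|\le\frac C{\sqrt m}.$$
*In particular, the empirical tangent kernel changes by $O(m^{-1/2})$ throughout training.*

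**Proof Sketch:** The kernel is universal, so a displacement of $O(m^{-1/2})$ per neuron represents $h$. Unperturbed GD maps the segment from $w(0)$ to this displaced point onto a path of interpolants. Theorem 2 lets us follow that path.

## 6 Conclusions

For smooth networks, the minimum norm description of GD depends on the history of the labels. It withstands perturbations of size $\epsilon$ for a time of order $\sqrt m/\epsilon^2$. Given unlimited time, such perturbations can select almost any interpolant. The schedules that reach a prescribed target depend on the initial weights, and we have not bounded their duration. Whether polynomial time suffices in Theorem 6 remains open.

## A Proof of Lemma 1

In this appendix we write $x_i$ for the unit vector $\tilde x_i$. These vectors are pairwise nonparallel. Let $\mathfrak g$ be the Lie algebra on $\mathbb R^D$ generated by the single-neuron fields
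$$V_i(p)=g(p^\top x_i)\,x_i.$$
We treat two inputs first, then all inputs, and finally all neurons.

### A.1 Preliminaries

We use the Chow–Rashevskii theorem (Agrachev and Sachkov, 2004, Chapter 5). If the Lie algebra generated by some smooth fields spans the tangent space at every point of a connected open set, then any two points are joined inside that set by finitely many forward or backward arcs of those fields.

Let $\mathfrak h$ be a Lie algebra of analytic fields. Define $G_j(\mathfrak h,p)$ as the space of degree $j$ Taylor terms at $p$ of those fields in $\mathfrak h$ whose lower terms vanish. Thus $G_0$ is the space of values, $G_1$ is a Lie algebra of matrices, and
$$[G_i,G_j]\subset G_{i+j-1}\qquad(i+j\ge1).\tag{4}$$

**Invariance.** If $\psi_t$ is the flow of $V\in\mathfrak h$, then $\partial\psi_t(p)$ carries $G_j(\mathfrak h,p)$ onto $G_j(\mathfrak h,\psi_t(p))$.

To see this, take $W\in\mathfrak h$. The order $j$ Taylor polynomial at $p$ of the pullback $\psi_t^*W$ is analytic in $t$. Its derivatives at $t=0$ are the Taylor polynomials of the fields $\mathrm{ad}_V^rW\in\mathfrak h$. It therefore remains in the finite-dimensional space of order $j$ Taylor polynomials of $\mathfrak h$. Reversing time gives equality.

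### A.2 Two inputs

Let $\rho=x_1^\top x_2$ and $\Pi=\mathrm{span}(x_1,x_2)$, with coordinates $z_i=p^\top x_i$. Let $\mathfrak p$ be the algebra generated by $V_1,V_2$ on $\Pi$.

**Lemma 7.** *There is a countable set $E_\sigma\ni0$, equal to $\{0\}$ if $\sigma$ has an exponential tail, such that the following holds for $\rho\notin E_\sigma$. The algebra $\mathfrak p$ is infinite-dimensional. At every point where $g(z_1)$ and $g(z_2)$ are not both zero, $G_0=\Pi$ and $G_1\supset\mathfrak{sl}(\Pi)$.*

**Proof.** *Step 1: reduction to one point.* Suppose that $g(z_2)\ne0$ and that $g$ vanishes to order exactly $r\ge0$ at $z_1$. In the basis $x_1,x_2$, the $x_1$-coefficient of $\mathrm{ad}_{V_2}^rV_1$ is the $r$-th derivative of $g(z_1)$ along $V_2$. At our point it equals $g^{(r)}(z_1)(\rho g(z_2))^r\ne0$. Hence $G_0=\Pi$, and the case $g(z_1)\neq0$ is symmetric.

The excluded points form a closed discrete subset of the plane, so their complement is connected. By Chow–Rashevskii and invariance, it suffices to prove $G_1\supset\mathfrak{sl}_2$ at one point of this complement.

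Consider any finitely generated planar algebra whose first two generators are independent at a point. Each of the properties "$\dim\ge N$" and "$G_1\supset\mathfrak{sl}_2$" is then certified by the nonvanishing of a rational function of finitely many Taylor coefficients of the generators.

- For the first, use a minor of the Taylor coefficients of $N$ independent elements.
- For the second, take three elements and subtract the combinations of the first two generators that cancel their values. Require the three pairwise commutators of the resulting Jacobians to be independent. These commutators are traceless, and they are independent when the Jacobians form a basis of $\mathfrak{sl}_2$.

*Step 2: all but countably many $\rho$.* We have
$$V_1=g(z_1)(\partial_{z_1}+\rho\partial_{z_2}),\qquad V_2=g(z_2)(\rho\partial_{z_1}+\partial_{z_2}),$$
and $[V_1,V_2]=\rho B$, where
$$B=g(z_1)g'(z_2)(\rho\partial_{z_1}+\partial_{z_2})-g'(z_1)g(z_2)(\partial_{z_1}+\rho\partial_{z_2}).$$
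The fields $V_1,V_2,B$ are polynomial in $\rho$ and generate $\mathfrak p$ when $\rho\ne0$. Fix a point $(b,b)$ with $g(b)\ne0$. It suffices to show that at $\rho=0$ these three fields generate an infinite-dimensional algebra with $G_1\supset\mathfrak{sl}_2$. Each of the countably many certificates then has only finitely many zeros in $\rho$.

Set $\rho=0$, and take local coordinates $s_1,s_2$ centered at the point with $dz_i/ds_i=g(z_i)$. Regard $\theta=g$ and $\chi=g'/g$ as functions of $s$. Then
$$V_i=\partial_{s_i},\qquad B=\theta(s_1)\chi(s_2)\partial_{s_2}-\chi(s_1)\theta(s_2)\partial_{s_1},\qquad\theta'=\chi\theta^2.$$
We need two facts.

(a) *The functions $\theta,\chi$ are linearly independent.* Otherwise $g'=\lambda g^2$ on all of $\mathbb R$, and the only global solutions of this equation are constant.

(b) *They are not both exponential polynomials.* Otherwise both are entire of exponential type. The linear equation $\theta'=(\chi\theta)\theta$ shows that $\theta$ has no complex zeros. Hadamard's factorization theorem gives $\theta=\theta(0)e^{\lambda s}$. Then $g'=\theta'/\theta=\lambda$, so $\sigma$ is a polynomial of degree at most two.

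If the algebra were finite-dimensional, the fields $\partial_{s_1}^rB$ would be linearly dependent. Then $\theta$ and $\chi$ would solve a linear equation with constant coefficients, contradicting (b).

The algebra contains the constant fields and all partial derivatives of $B$. By Taylor expansion, $G_1$ contains $\partial B(s)$ for all small $s$. Suppose $G_1\not\supset\mathfrak{sl}_2$. Its derived algebra then has dimension at most two, so $G_1$ is solvable. By Lie's theorem it has a common left eigenvector $\mu\in\mathbb C^2\setminus\{0\}$. Thus $(\mu_2\partial_{s_1}-\mu_1\partial_{s_2})(\mu^\top B)=0$, that is,
$$\mu_2^2\theta'(s_1)\chi(s_2)-\mu_1\mu_2\chi'(s_1)\theta(s_2)=\mu_1\mu_2\theta(s_1)\chi'(s_2)-\mu_1^2\chi(s_1)\theta'(s_2).$$
If $\mu_1\mu_2=0$, this forces $\chi\equiv0$, contradicting (a). Otherwise, use (a) to choose two values of $s_2$ at which the vectors $(\chi,\theta)$ are independent. The two resulting equations express $(\theta',\chi')$ as a constant matrix times $(\theta,\chi)$, contradicting (b).

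*Step 3: every $\rho\ne0$, given an exponential tail.* Let $q=(x_1+x_2)/(1+\rho)$, so that $q^\top x_i=1$. Substitute $p=b_\ell q+s_\ell v$. After multiplication by nonzero constants, the Taylor coefficients of $V_i$ at $v=0$ converge to those of
$$X_i(v)=e^{x_i^\top v}x_i.$$
The rescaled algebras are all isomorphic to $\mathfrak p$. By continuity of the certificates, it suffices to treat $X_1,X_2$ at $v=0$.

Let $R=x_2x_1^\top-x_1x_2^\top$ and $F_\alpha(v)=e^{\alpha^\top v}R(\alpha-q)$. Direct computation gives
$$F_{x_1}=(1-\rho)X_1,\qquad F_{x_2}=(\rho-1)X_2,\qquad[X_i,F_\alpha]=(x_i^\top\alpha-1)F_{\alpha+x_i}.$$
Since $\rho$ is not an integer, the algebra contains $F_\alpha$ for $\alpha=x_2+kx_1$ and $\alpha=x_1+kx_2$, for all integers $k\ge0$. These points lie on two distinct lines. Neither line contains $q$, because $1/(1+\rho)\neq1$. The fields are therefore nonzero, and the algebra is infinite-dimensional.

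Put $\zeta=\alpha-q$. At $0$, the field $F_\alpha$ has value $R\zeta$ and Jacobian $R\zeta\zeta^\top+R\zeta q^\top$. The pairs $(\zeta,\zeta\zeta^\top)$ span $\Pi\times\mathrm{Sym}(\Pi)$. If they did not, a nonzero polynomial of degree at most two would vanish on both lines and at $q$, which is impossible. So $G_1$ contains $RA$ for every symmetric $A$, and these matrices form $\mathfrak{sl}(\Pi)$. ∎

### A.3 One neuron

Let $\Omega$ be the open set of $p\in\mathbb R^D$ at which $g(p^\top x_i)=0$ for at most one $i$. Its complement is a countable union of affine subspaces of dimension $D-2$. A *shear of degree $j$* is a field $v\mapsto(\xi^\top v)^je$ with $\xi^\top e=0$.

**Lemma 8.** *For $p\in\Omega$, the space $G_j(\mathfrak g,p)$ contains all shears of degree $j$, for infinitely many $j$.*

**Proof.** For a subspace $U$, let $\mathfrak{sl}(U)$ act by zero on $U^\perp$. For each edge of the graph, with plane $\Pi$, Lemma 7 gives $G_0\supset\Pi$ and $G_1\supset\mathfrak{sl}(\Pi)$. Hence $G_0=\mathbb R^D$.

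We next show that $G_1\supset\mathfrak{sl}_D$. Suppose that $G_1\supset\mathfrak{sl}(U)$, that $x_i\in U$, and that $\Pi\not\subset U$ is the plane of an edge at $i$. Write a nonzero vector of $\Pi\cap x_i^\perp$ as $u+e$, with $u\in U\cap x_i^\perp$ and $0\ne e\perp U$. Subtracting $x_iu^\top$ from $x_i(u+e)^\top$ shows that $x_ie^\top\in G_1$, and likewise $ex_i^\top\in G_1$. Together with $\mathfrak{sl}(U)$, these generate $\mathfrak{sl}(U+\Pi)$. The claim follows because the graph is connected.

By (4), each $G_j$ is therefore invariant under $P(v)\mapsto A^{-1}P(Av)$ for $A\in SL_D$. Since $\mathfrak g$ is infinite-dimensional and its fields are analytic, $G_j\ne0$ for infinitely many $j$.

Suppose that a nonzero $P\in G_j$, $j\geq 2$, is everywhere radial. Write $P(v)=\phi(v)v$ near a point $u$ with $\phi(u)\neq0$. For $e$ not parallel to $u$, the field $\partial_eP\in G_{j-1}$ is not radial at $u$. So for infinitely many $j$ there are $P\in G_j$ and $u$ such that $u$ and $P(u)$ are independent.

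Choose linear coordinates with $u=e_1$ and $P(u)=e_2$, and let $A_t=\mathrm{diag}(t,t^{-1},1,\dots,1)$. As $t\to\infty$,
$$t^{-j-1}A_t^{-1}P(A_tv)\to v_1^je_2.$$
Thus $G_j$ contains one nonzero shear, and $SL_D$-invariance gives all of them. ∎

**Lemma 9.** *If $\mathfrak h\subset\mathfrak g$ is a subalgebra of finite codimension, then $G_0(\mathfrak h,p)=\mathbb R^D$ for all but countably many $p\in\Omega$.*

**Proof.** Fix $p\in\Omega$. Comparing the spaces of Taylor polynomials of each order gives
$$\sum_j\big(\dim G_j(\mathfrak g,p)-\dim G_j(\mathfrak h,p)\big)\le\operatorname{codim}\mathfrak h.$$
By Lemma 8, there is $j\ge1$ such that $G_j(\mathfrak h,p)$ contains all shears of degree $j$.

Suppose $0\ne u\in G_0(\mathfrak h,p)$. Applying (4) $j$ times gives $(\xi^\top u)^je\in G_0(\mathfrak h,p)$ whenever $\xi\perp e$. This yields every $e$ not parallel to $u$. So at each point of $\Omega$, either $\mathfrak h$ spans $\mathbb R^D$ or all its fields vanish.

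Finally, $\mathfrak h$ contains $D$ fields whose leading terms at $p$ are $v_1^j,\dots,v_D^j$ times unit vectors. The sum of their squared norms at $p+v$ is at least a positive constant times $\|v\|^{2j}$ for small $v$. The common zeros of $\mathfrak h$ in $\Omega$ are therefore isolated. ∎

### A.4 All neurons

We have $\nabla f_i=m^{-1/2}(a_1V_i(w_1),\dots,a_mV_i(w_m))$. Every element of $\mathfrak G$ thus has the form $(W_1(w_1),\dots,W_m(w_m))$, and taking the $k$-th component is a homomorphism onto $\mathfrak g$.

Let $r_k(w)$ be the dimension of the space of values of the first $k$ components, and let $Z_k=\{r_k<kD\}$. Then $\emptyset=Z_0\subset\dots\subset Z_m=Z$. Each $Z_k$ is the common zero set of a family of minors that extend holomorphically to a common complex neighborhood. It is therefore a closed analytic set.

Fix $w_1,\dots,w_{k-1}$. The elements with $W_l(w_l)=0$ for all $l<k$ form a subalgebra of finite codimension in $\mathfrak G$. Their $k$-th components form a subalgebra $\mathfrak h$ of finite codimension in $\mathfrak g$, and
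$$r_k(w)-r_{k-1}(w)=\dim G_0(\mathfrak h,w_k).$$
By Lemma 9, each slice of $Z_k\setminus Z_{k-1}$ in the variable $w_k$ lies in a countable union of affine subspaces of dimension at most $D-2$.

The set $Z_k\setminus Z_{k-1}$ is semianalytic, so it is a countable union of analytic submanifolds (Bierstone and Milman, 1988). Suppose one of them had codimension at most one. Apply the constant rank theorem to the projection that forgets $w_k$, at a point of maximal rank. This produces a slice containing a manifold of dimension at least $D-1$, a contradiction. Part 1 follows.

For part 2, let $\psi^i$ be the flow of $\nabla f_i$. By invariance, these flows preserve $Z$. Suppose $Z$ contained a nonempty open piece $\mathcal M$ of the manifold of interpolants with $H_w\succ0$. The $\nabla f_i$ span its normal space, so
$$(w,s)\mapsto\psi^n_{s_n}\circ\dots\circ\psi^1_{s_1}(w),\qquad w\in\mathcal M,$$
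is a local diffeomorphism at $s=0$ with image in $Z$. This contradicts part 1. So $Z$ meets the manifold in an analytic subset with empty interior, which has measure zero. ∎

## B Proofs of Theorem 2, Corollary 3 and Theorem 5

**Theorem 2.** A closed set that is a countable union of submanifolds of codimension at least two cannot disconnect a connected open set. So $\mathcal U\setminus Z$ is connected. By Chow–Rashevskii, $w$ and $w'$ are joined inside it by finitely many arcs of the fields $\pm\nabla f_i$.

By compactness, $\|f-Y\|_\infty\le\epsilon-\tau$ on this path for some $\tau>0$. Traverse each arc with velocity $\pm\tau\nabla f_i$. The resulting curve solves (1) for the $\epsilon$-schedule
$$Y(t)=f(w(t))\pm\tau e_i.$$

The same arc is traced by the single-example flow $\dot w=(y_i\pm\epsilon-f_i)\nabla f_i$, whose coefficient has the required sign and modulus at least $\tau$. This proves the remark on data order. ∎

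**Corollary 3.** Let $b=\Lambda\max_k\|w'_k-w^*_k\|/\sqrt m$. Moving neuron $k$ from $w_k^*$ to $w_k'$ changes $f$ by a vector $d_k$ with $\|d_k\|_\infty\le b$, and $\sum_kd_k=0$.

The Steinitz lemma (Grinberg and Sevastyanov, 1980) states that vectors of norm at most $b$ with sum zero, in any $n$-dimensional normed space, can be ordered so that all partial sums have norm at most $nb$. Move the neurons along straight lines, one at a time, in such an order. Then $\|f-Y\|_\infty\le(n+1)b<\epsilon$ throughout. So $w^*$ and $w'$ lie in one component $\mathcal U$ of $\mathcal T_\epsilon$.

The unperturbed flow maps are local diffeomorphisms and $Z$ is null. Hence almost every trajectory avoids $Z$ at all integer times. Use the true labels until an integer time at which the trajectory is in $\mathcal U$, and then apply Theorem 2. ∎

**Theorem 5.** Let $N=mD$. We use Krener's construction (Agrachev and Sachkov, 2004, Chapter 8). Since the brackets span near $w'$, for every $\tau>0$ there are indices $i_1,\dots,i_N$ and $s^*\in(0,\tau)^N$ such that
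$$s\mapsto\psi^{i_N}_{s_N}\circ\dots\circ\psi^{i_1}_{s_1}(w')$$
has invertible derivative at $s^*$.

Follow the path of Theorem 2 from $w$ to $w'$, then these $N$ flows with times $s$, and then the same flows in reverse order with times $-s^*$. Call the endpoint $\Theta(s)$. Then $\Theta(s^*)=w'$ and $\partial\Theta(s^*)$ is invertible. Take $\tau$ small, and take a small closed ball around $s^*$ on which $\Theta$ is a diffeomorphism. All the corresponding paths lie in a compact subset of $\mathcal U$.

Replace each arc by $M$ equal Euler steps. The endpoint $\Theta_M(s)$ is continuous and converges uniformly to $\Theta(s)$ on the ball. By stability of the Brouwer degree, for large $M$ some $s$ satisfies $\Theta_M(s)=w'$.

Each Euler step has the form $w\mapsto w+\alpha\nabla f_i(w)$ with $\alpha=O(1/M)$. This is a step of (3) with labels $f(w)+(\alpha/\eta)e_i$. For large $M$ the iterates stay in $\mathcal U$ and these labels are within $\epsilon$ of $Y$.

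For the corollary, it remains to check that almost every unperturbed trajectory avoids $Z$. The unperturbed update is analytic. At an interpolant its Jacobian is $I-\eta\nabla f\nabla f^\top$, which is invertible when $\eta n\Lambda^2<1$. The Jacobian is therefore invertible almost everywhere, so preimages of null sets are null. ∎

## C Proof of Theorem 4

### C.1 Probability conditions

We first check that the kernel is universal. Suppose that a signed measure $\nu$ on $S$ satisfies $\iint K\,d\nu\,d\nu=0$. Then $\int g(p^\top\tilde x)\tilde x\,d\nu=0$ for every $p$, and the bias coordinate gives $\int g(p^\top\tilde x)\,d\nu=0$.

Under (B), $g$ is bounded and nonconstant, hence not a polynomial. The functions $g(p^\top\tilde x)$ therefore span a dense subspace of $C(S)$ (Leshno et al., 1993), and $\nu=0$. It follows that $c=\lambda_{\min}(H)>0$, and that the functions $K(\cdot,x')$ span a dense subspace of $C(S)$.

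Below, constants do not depend on $m$, $\epsilon$ or $t$. Let $b=[\nabla f_1,\nabla f_2](w(0))$. Its $k$-th block is $m^{-1}[V_1,V_2](w_k(0))$, and $[V_1,V_2]$ is bounded and not identically zero. The entries of $\nabla f_0^\top b$ are $m^{-3/2}$ times sums of bounded terms with independent signs. By Chebyshev's inequality, for large $m$ and with probability at least $1-\delta/2$,
$$\|f_0\|\le C,\qquad\|H_0-H\|\le\frac C{\sqrt m},\qquad\|b\|\ge\frac{2c_3}{\sqrt m},\qquad\|\nabla f_0^\top b\|\le\frac Cm,$$
for some $c_3>0$. In particular, $\|P_0^\perp b\|\ge c_3/\sqrt m$ for large $m$.

The map $w\mapsto\nabla f$ is bounded and $(C/\sqrt m)$-Lipschitz. Hence $H_w\succeq(c/2)I$ on a ball $\mathcal B$ around $w(0)$ of radius $c_4\sqrt m$, for some $c_4>0$.

### C.2 Upper bound

Put $r=f-Y$ and $u=Y(t)-f$. Then $\dot w=\nabla f\,u$ and $\dot r=H_wu$. While $w\in\mathcal B$, we have $\frac d{dt}\|r\|\le-\frac c2\|r\|+C\epsilon$, so
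$$\|r(t)\|+\|u(t)\|\le C(e^{-ct/2}+\epsilon).$$
Let $Q=\nabla f\,H_w^{-1}$. Then $\dot w=Q\dot r$ and $\|\dot Q\|\le C\|u\|/\sqrt m$. Integrating by parts,
$$w(t)-w(0)=Q(t)r(t)-Q(0)r(0)-\int_0^t\dot Q\,r\,ds.\tag{5}$$
The integral has norm at most $C(1+\epsilon^2t)/\sqrt m$. With $\omega=m^{-1/2}+\epsilon^2t/m$, this gives
$$\sup_{s\le t}\|w(s)-w(0)\|\le C\omega\sqrt m.$$
If $c_1$ is small and $m$ is large, the trajectory therefore cannot leave $\mathcal B$ while $\epsilon^2t\le c_1m$.

Apply $P_0^\perp$ to (5). The left side becomes $P_0^\perp(w(t)-w_L^*)$. Since $P_0^\perp Q(0)=0$ and $\|Q(t)-Q(0)\|\le C\omega$, the boundary terms contribute at most $C\omega$. The upper bound follows.

### C.3 Lower bound

Under (2), the vector $\Delta=r-Hz$ satisfies
$$u=\dot z-\Delta,\qquad\dot\Delta=-H_w\Delta+(H_w-H)\dot z.$$
On $[0,t]$ we have $\|H_w-H\|\le C\omega$. So for $s\le t$,
$$\|u-\dot z\|+\|H_w^{-1}r-z\|\le C(e^{-cs/2}+\omega\epsilon).\tag{6}$$

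Let $T_{ij}=(\nabla^2f_i)\nabla f_j$. Its $k$-th block is
$$m^{-1}\sigma''(w_k^\top\tilde x_i)\,\sigma'(w_k^\top\tilde x_j)\,(\tilde x_i^\top\tilde x_j)\,\tilde x_i.$$
By (B), $\|T_{ij}\|\le C/\sqrt m$ and $\|T_{ij}(w(s))-T_{ij}(w(0))\|\le C\omega/\sqrt m$. Differentiating $Q$ and using $\|P_0^\perp\nabla f\|\le C\omega$, we get
$$P_0^\perp\dot Q\,r=\sum_{i,j}(H_w^{-1}r)_i\,u_j\,P_0^\perp T_{ij}(w)+O\!\left(\frac{\omega\|u\|\|r\|}{\sqrt m}\right).$$

Let $\bar\epsilon=\epsilon/(1+\|H\|)$. Up to bounded errors, $\int_0^tz_1\dot z_2=\bar\epsilon^2t/2$ and $\int_0^tz_2\dot z_1=-\bar\epsilon^2t/2$. The other integrals $\int_0^t z_i\dot z_j$ are bounded. Also $b=(T_{21}-T_{12})(w(0))$. Substituting (6) into (5) now gives
$$P_0^\perp(w(t)-w_L^*)=\frac{\bar\epsilon^2t}2P_0^\perp b+O\!\left(\frac{1+\omega\epsilon^2t}{\sqrt m}\right).$$
Since $\omega\le m^{-1/2}+c_1$, the lower bound follows after decreasing $c_1$ and increasing $m_0$. ∎

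## D Proof of Theorem 6

We work on the event of Section C.1. Set $\gamma'=\gamma/(6+12n\Lambda^2/c)$. Constants may now also depend on $h$ and $\gamma$.

**A nearby network that represents $h$.** Khintchine's inequality gives
$$\mathbb E|f(x,w(0))-f(x',w(0))|^p\le C_p\|x-x'\|^p$$
for every $p\geq2$, uniformly in $m$. The second moments of $f(x,w(0))$ are also uniformly bounded. By Kolmogorov's tightness criterion, a fixed compact set $\mathcal K\subset C(S)$ contains $f(\cdot,w(0))$ with probability at least $1-\delta/4$.

By universality, $h-\mathcal K$ is covered by finitely many balls of radius $\gamma'$ centered at finite sums $\sum_l\alpha_lK(\cdot,x_l')$. For each center, put
$$v=\sum_l\alpha_l\nabla_wf(x'_l,w(0)).$$
The blocks of $v$ have norm at most $C/\sqrt m$. By the uniform law of large numbers, for large $m$ and with probability at least $1-\delta/4$, each function $x\mapsto\nabla_wf(x,w(0))^\top v$ is within $\gamma'$ of its center. The Taylor remainder of $f(x,w(0)+v)$ is at most $\Lambda\|v\|^2/\sqrt m\le\gamma'$. So one of these vectors $v$ satisfies
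$$\sup_{x\in S}|f(x,w(0)+v)-h(x)|\le3\gamma'.$$

**A path of interpolants.** Run unperturbed GD from $w(0)+\tau v$, for $0\le\tau\le1$. The initial residual $r_\tau$ is bounded by a constant. Inside $\mathcal B$, the residual has norm at most $e^{-ct/2}\|r_\tau\|$. The trajectory thus has length at most $2\Lambda\sqrt n\|r_\tau\|/c$, and each neuron moves by at most $C/\sqrt m$.

For large $m$ these trajectories stay in $\mathcal B$ and converge uniformly in $\tau$. Their limits form a continuous path of interpolants from the unperturbed limit $w^*$ to a point $\hat w$. At $\tau=1$ the initial residual has norm at most $3\gamma'\sqrt n$. Since $f(x,\cdot)$ is $\Lambda$-Lipschitz,
$$\sup_{x\in S}|f(x,\hat w)-h(x)|\le(3+6n\Lambda^2/c)\gamma'=\gamma/2.$$

**Steering.** Given $\epsilon>0$, let $\mathcal U$ be the component containing $w^*$ of the open set
$$\mathcal T_\epsilon\cap\Big\{w:\max_k\|w_k-w_k(0)\|<C/\sqrt m\Big\}.$$
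For large enough $C$, independent of $\epsilon$, it contains the path just constructed. By part 2 of Lemma 1, it also contains an interpolant $w'\notin Z$ within $\gamma/(2\Lambda)$ of $\hat w$.

Almost surely, the unperturbed trajectory avoids $Z$ at all integer times, and it eventually stays in $\mathcal U$. From such a time, Theorem 2 steers it to $w'$ without leaving $\mathcal U$. ∎
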